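# Exact Closure of Dynamical Replica Theory

Claude

*Autonomous unpublished manuscript*

PACS: 75.10.Nr, 05.20.-y

**Abstract.** We settle the closure problem of dynamical replica theory for the symmetric and the non-symmetric Sherrington-Kirkpatrick spin-glass, at any positive temperature and on finite time-scales. The equation for the joint spin-field distribution is not exact: after a random start it fails at order $t^2$. It is, however, the first member of a hierarchy of closures that converges to the true dynamics, uniformly over all $2^N$ initial states. The $k$-th member has error at most $(Kt)^k/k!$, and for the symmetric model no theory of that level can do better than $(\kappa t)^{2k+1}/(2k+1)!$. In the limit we obtain an exact closed diffusion equation, for the joint distribution of the spins and the forecasts of their cavity fields.

---

Can a spin-glass out of equilibrium be described by macroscopic variables that refer to a single time? Coolen, Laughton and Sherrington [1,2] proposed the joint spin-field distribution, and closed its evolution equation by assuming equipartitioning of probability within macroscopic shells. They found very good agreement with simulations and left open whether the theory is exact. A simpler closure was known to fail in a toy model [3]. MacLaurin [4] later stated a theorem by which the spin-field distribution evolves autonomously at every temperature; it is reported in [5] to appear correct only at high temperature. The established rigorous limits involve whole histories. They cover initial states independent of the disorder [5,6] and, in spherical models, Gibbs states and neighbourhoods of critical points [7]. For arbitrary initial states, the closest result we know consists of differential inequalities for two observables of spherical models [8]. In this letter we prove that the equation of [1] is inexact at every positive temperature, but that the closure procedure behind it converges from every initial state when the observables are refined. We determine the order of convergence and find an exact diffusion equation.

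---

The model has $N$ Ising spins and interactions with $J_{ii}=0$. The pairs $(J_{ij},J_{ji})$, $i<j$, are independent and Gaussian, with means $J_0/N$, variances $1/N$ and correlation coefficient $\eta\in[-1,1]$. In the notation of [1], $\eta=\cos\omega$ and $J=1$. Products and functions of vectors are taken site by site, and scalars are identified with constant vectors. We write
$$\langle x\rangle=\frac1N\sum_ix_i,\qquad \|x\|=\langle x^2\rangle^{1/2}.$$
For matrices $\|\cdot\|$ is the operator norm. Almost surely $\|J\|\le 3+|J_0|$ for large $N$.

Fix $0<\beta<\infty$ and put $h=J\sigma$, $g(h)=\tanh\beta(h+\theta)$ and $b=g(h)-\sigma$. Each spin is redrawn at rate one, with mean $g(h_i)$. Let $\nabla_lF$ be half the difference of the values of $F$ at $\sigma_l=1$ and $\sigma_l=-1$. The generator $L$ and the form $\Gamma(F,F')=L(FF')-FLF'-F'LF$ are
$$LF=\sum_lb_l\nabla_lF,\qquad \Gamma(F,F')=\sum_l\gamma_l\nabla_lF\,\nabla_lF',\qquad \gamma=-2\sigma b\in[0,4].\tag{1}$$
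The joint spin-field distribution is $D(\sigma)[\phi]=\langle\phi(\sigma,h)\rangle$. Test functions $\phi(s,h)$ are smooth in $h$, with all derivatives bounded and $|\phi|,|\phi'|,|\phi''|\le1$. We fix a time horizon $T$. The letter $K$ denotes constants that depend only on $\beta,\theta,J_0,T$.

---

We grade observables by the number of nested multiplications by $J$. Let $\mathcal V_1$ consist of the vectors $f(\sigma,h)$, and $\mathcal V_{k+1}$ of the vectors
$$f(x^1,\dots,x^p,Jx^1,\dots,Jx^p),\qquad x^j\in\mathcal V_k,$$
where $f$ is bounded, Lipschitz and independent of $N$. The *macrostate of depth $k$* is $\Omega_k(\sigma)=(\langle x\rangle)_{x\in\mathcal V_k}$. Thus $\Omega_1$ is the distribution $D$.

Restricting $f$ to a countable family, dense under bounded locally uniform convergence, gives a sequence $x^j\in\mathcal V_k$. Since $\|J\|$ is bounded, this sequence approximates each element of $\mathcal V_k$ in norm, uniformly in $N$ and $\sigma$. The distance between two macrostates is
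$$\sum_j2^{-j}\min\{1,|\langle x^j(\sigma)\rangle-\langle x^j(\sigma')\rangle|\}.$$
A *shell* of width $\delta$ consists of the configurations within distance $\delta$ of a given macrostate.

A *closure of depth $k$* is a process that follows (1) except at finitely many fixed times. At these times the configuration is replaced by another one in its own shell of depth $k$ and width $\delta$. The replacement rule is arbitrary and may depend on the disorder and on the past. With $k=1$, uniform choice and frequent replacements, this is the equipartitioning procedure of [1] in discrete time steps.

---

Our main tool is a forecast of the future, computed from the present configuration. It uses the usual effective single-site process [9]. The *inputs* are an initial spin $s$, a path $a(t)$, a covariance $C(t,u)$ and a kernel $R(t,u)$, $u\le t$, all continuous. Let $G$ be centred Gaussian with covariance $C$. A spin $S(t)$ starts from $s$. When a rate-one Poisson clock rings, it is redrawn with mean $g(H(t))$, where
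$$H(t)=a(t)+G(t)+\eta\int_0^tR(t,u)S(u)\,du.\tag{2}$$
The *outputs* are, for $u\le t$,
$$m(t)=\mathbb ES(t),\quad c(t,u)=\mathbb ES(t)S(u),\quad r(t,u)=\frac{\delta m(t)}{\delta a(u)},\quad \Phi(t)=\mathbb E\phi(S(t),H(t)).\tag{3}$$

Given $\sigma$, start from $m^0(t)=\sigma$, $a^1(t)=h$ and $C^1=R^1=0$. Let $m^k,c^k,r^k,\Phi^k$ be the vectors whose $i$-th entries are the outputs for the inputs $(\sigma_i,a_i^k,C^k,R^k)$. Put
$$\begin{aligned}C^{k+1}(t,u)&=\langle c^k(t,u)-m^k(t)m^k(u)\rangle,\qquad R^{k+1}(t,u)=\langle r^k(t,u)\rangle,\\ a^{k+1}(t)&=Jm^k(t)-\eta\int_0^tR^{k+1}(t,u)\,m^{k-1}(u)\,du.\end{aligned}\tag{4}$$
All these are functions of the single configuration $\sigma$. The fixed-point equations of (4) are dynamical TAP equations, of the kind derived heuristically for other dynamics in [10]. The lag in the reaction term is that of Bolthausen's iteration [11].

**Theorem 1.** *For almost every realisation of the disorder, all $k\ge1$, all $t\le T$ and all test functions,*
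$$\begin{aligned}\limsup_{N\to\infty}\max_\sigma\big\|\mathbb E_\sigma\sigma(t)-m^k(t)\big\|&\le\frac{(Kt)^k}{k!},\\ \limsup_{N\to\infty}\max_\sigma\mathbb E_\sigma\big|D(\sigma(t))[\phi]-\langle\Phi^k(t)\rangle\big|&\le\frac{(Kt)^k}{k!}.\end{aligned}\tag{5}$$
*The second bound also holds for every closure of depth $k$, if $\delta\to0$ after $N\to\infty$. Hence every such closure reproduces the true $D(\sigma(t))[\phi]$ to within $2(Kt)^k/k!$, however many replacements are made.*

The initial state may depend on the disorder in any way; it may for instance be a ground state. No assumption on replica symmetry is made.

The iteration (4) converges, as we shall prove. Let $a_i(\cdot)$ be the limiting forecast at site $i$, so that $a_i(0)=h_i$. Let $P(\sigma)$ be the empirical distribution of the pairs $(\sigma_i,a_i(\cdot))$. Given $P$, the first line of (4) has a unique fixed point $(C,R)$. The Volterra equation
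$$\Xi(t,t')=\langle\gamma\,\nabla_sm(t)\nabla_sm(t')\rangle+\int_0^t\!\!\int_0^{t'}\langle r(t,u)r(t',u')\rangle\,\Xi(u,u')\,du'du\tag{6}$$
then defines a kernel $\Xi$. Thus $R$ and $\Xi$ are functionals of $P$ alone.

**Theorem 2.** *For $N\to\infty$ the distribution $P_t=P(\sigma(t))$ obeys the closed diffusion equation*
$$\begin{aligned}\frac d{dt}P_t[\psi]=P_t\Big[&\big(g(a(0))-s\big)\nabla_s\psi+\int\big(a'(u)+\eta sR(u,0)\big)\frac{\delta\psi}{\delta a(u)}du\\&+\frac12\iint\Xi(u,u')\frac{\delta^2\psi}{\delta a(u)\delta a(u')}du\,du'\Big],\end{aligned}\tag{7}$$
*with $R$ and $\Xi$ evaluated at $P_t$. Precisely, let $\psi$ be a function of $s$ and finitely many integrals $\int w_ja$, $w_j\in C_c^\infty(0,T)$, that is smooth and bounded with all its derivatives. Then, for almost every realisation of the disorder, the time-integrated form of (7) holds on $[0,T]$ with an error that tends to zero in mean, uniformly in the initial state.*

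Here $a'$ is a weak derivative. Since $D$ is a marginal of $P$, equation (7) is an exact counterpart of equation (8) of [1]. By Theorem 1, the present value of $P$ determines all later values of $D$. Restoring the Markov property by means of a forecast curve is a device familiar from interest-rate models [12].

---

No finite depth is enough, and the order $\exp[-\Theta(k\log k)]$ in Theorem 1 is optimal.

**Theorem 3.** *Let $\eta=1$ and $\theta=J_0=0$. There is $\kappa=\kappa(\beta)>0$ with the following property. For every $k$ there are random configurations $\sigma^N$ such that $\Omega_k(\sigma^N)$ and $\Omega_k(-\sigma^N)$ have the same limit in probability, while for $t\le\frac12$ the magnetisations evolving from $\pm\sigma^N$ converge in probability to $\pm M(t)$, with*
$$M(t)\ge\frac{(\kappa t)^{2k+1}}{(2k+1)!}.$$

These initial states are specially prepared. At depth one the closure fails even for the simplest experiment.

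**Theorem 4.** *Let $\theta=J_0=0$ and $\eta\in[-1,1]$, and let $\sigma(0)$ be uniform and independent of the disorder. Then $D(\sigma(t))$ converges in probability to a deterministic $D_t$. For all sufficiently small $t$, the uniform average of $LD(\sigma)[\phi]$ over the shell around $D_t$ converges in probability, as $N\to\infty$ and then $\delta\to0$, to*
$$\mathcal F_t[\phi]=D_t[b\nabla_s\phi]+D_t[sb]\,D_t[h\phi'-\phi'']+\eta\,D_t[hb^\perp]\,D_t[s\phi'],\tag{8}$$
*where $b=g(h)-s$ and $b^\perp=b-D_t[sb]\,s$. As $t\to0$,*
$$\frac d{dt}D_t[\phi]-\mathcal F_t[\phi]=-\frac{t^2}2\,\mathbb E[g^2]\Big(\mathbb E[g'\nabla_s\phi']-\eta^2\,\mathbb E[g']\,\mathbb E[\nabla_s\phi']\Big)+o(t^2),\tag{9}$$
*where the functions on the right are evaluated at a standard Gaussian variable.*

For $\phi$ proportional to $sg(h)$ the bracket is proportional to $\mathbb E[g'^2]-\eta^2\mathbb E[g']^2>0$. So $D_t$ does not solve the equipartitioned flow equation of [1], for any $\beta$ or $\eta$.

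For $\eta\ge0$, expression (8) is also the one-replica flow in equations (30,31) of [4]. Theorem 4 therefore contradicts Theorem 2.1 there, even at high temperature. At $\eta=0$ this can be checked against the classical solution [13], which gives
$$D_t[sh]=\tfrac12\mathbb E[g'](1-e^{-2t})+\tfrac16\mathbb E[g']\,\mathbb E[g^2]\,t^3+o(t^3).$$
The closed flow gives $\frac13$ in place of $\frac16$.

---

We turn to the proofs of Theorems 1 and 2. The idea is that $L$ acts on the forecasts almost as a time shift, at every configuration. The symbols $O(1)$ and $o(1)$ refer to $N\to\infty$. They may depend on $k$ and $\phi$, but are uniform in $\sigma$ and in times up to $T$. The constant $K$ never depends on $k$.

Let $\tau_1<\dots<\tau_\nu$ be the rings of the single-site clock in $[0,t]$, and $s_1,\dots,s_\nu$ the values drawn. Together with $s$ they fix the path $S$. Every output has the form
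$$\mathcal E=\mathbb E_\tau\sum_{s_1,\dots,s_\nu}\mathbb E_G\Big[\Theta\prod_j\frac{1+s_jg(H(\tau_j))}2\Big],\tag{10}$$
with $\Theta=S(t)$, $S(t)S(u)$ or $\phi(S(t),H(t))$. By the Mecke formula, $r(t,u)$ is obtained from $m(t)$ by inserting an extra ring at $u$, whose value $s_*$ has weight $s_*g'(H(u))/2$. In particular $|r|\le\beta$. We call $u$ the *marked time* of $r(t,u)$, and $t$ that of $\Phi(t)$. The outputs $m$ and $c$ have none.

Each summand in (10) is a function of the means and the covariance matrix $\Sigma$ of $H$ at the rings and the marked time. Its partial derivatives in the means, of any given order, are bounded independently of $\nu$ and the inputs. By Gaussian interpolation, a variation of $\Sigma$ acts as $\frac12\sum\delta\Sigma_{jl}\partial_j\partial_l$. Since $\mathbb E[2^\nu\nu^p]<\infty$, estimates for summands can be summed whenever their constants are polynomial in $\nu$. In particular each output has a differential $d\mathcal E[\delta a,\delta C,\delta R]$.

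We allow inputs and variations to depend on the site, and define the *size* of a variation as
$$\Delta(t)=\sup_{u,u'\le t}\Big(\|\delta a(u)\|+\|\delta C(u,u')\|+\int_0^u\|\delta R(u,v)\|\,dv\Big).$$
A dot denotes the right derivative under a common shift of all time arguments. A continuous function is *regular* if the corresponding difference quotients converge locally uniformly.

**Lemma 1.** *For an output with largest time argument $t$,*
$$\|d\mathcal E\|\le K\int_0^t\Delta(u)\,du+K\Delta(t_*),\tag{11}$$
*where the last term is present only if there is a marked time $t_*$. If the inputs are regular and $C(0,0)=0$, then the outputs are regular and*
$$\dot{\mathcal E}=\big(g(a(0))-s\big)\nabla_s\mathcal E+d\mathcal E\big[\dot a+\eta sR(\cdot,0),\dot C,\dot R\big].\tag{12}$$

*Proof.* The differential of a summand has norm at most $K(\nu+1)\sum_u\Delta(u)$, where $u$ runs over the rings and the marked time. Averaging over the clock gives (11).

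For (12), shift all times by $\epsilon$ and condition on the rings in $[0,\epsilon]$. If there is none, we obtain exactly the unshifted output for the inputs
$$s,\qquad a(\cdot+\epsilon)+\eta s\int_0^\epsilon R(\cdot+\epsilon,u)\,du,\qquad C(\cdot+\epsilon,\cdot+\epsilon),\qquad R(\cdot+\epsilon,\cdot+\epsilon).$$
One ring has probability $\epsilon+O(\epsilon^2)$. The field at that ring tends to $a(0)$, because $C(0,0)=0$. The conditional value thus tends to the unshifted output with $s$ redrawn with mean $g(a(0))$. More rings have probability $O(\epsilon^2)$. Expanding to first order gives (12), locally uniformly. ∎

By induction all quantities in (4) are regular, with $m^k(0)=\sigma$, $a^k(0)=h$ and $C^k(0,0)=0$.

For a vector $x(\sigma)$ let $\nabla x$ be the matrix $(\nabla_lx_i)_{il}$. Write $[d]$ for the diagonal matrix with diagonal $d$, and $|X|_p=(N^{-1}\sum_{il}|X_{il}|^p)^{1/p}$. Note that $|X|_4^2\le\|X\|\,|X|_2$. In matrix identities, $o(1)$ denotes a matrix with bounded operator norm and vanishing $|\cdot|_2$. In vector identities it refers to $\|\cdot\|$.

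Call $x$ *tame* if $\|\nabla x\|=O(1)$, and *flat* if in addition $|\nabla x|_4\to0$. Products of bounded tame vectors are tame, by the discrete product rule and Schur's test. Moreover
$$\Gamma(x,x')=\operatorname{diag}\big(\nabla x\,[\gamma]\,\nabla x'^{\,T}\big),\qquad \|\Gamma(x,x')\|\le4\|\nabla x\|\,|\nabla x'|_2 .$$
If $x$ is tame, then $\nabla\langle x\rangle$ has rank at most one and bounded norm, so it is $o(1)$. Such scalars are therefore flat, and their contributions to $\Gamma$ vanish.

**Lemma 2.** *Let $x^1,\dots,x^p$ be flat, and let $\psi(s,x)$ be bounded, with three bounded derivatives on a convex set containing their values. Then $y=\psi(\sigma,x^1,\dots,x^p)$ is tame, and*
$$\nabla y=[\nabla_s\psi]+\sum_j[\partial_j\psi]\nabla x^j+o(1),\tag{13}$$
$$Ly=b\nabla_s\psi+\sum_j\partial_j\psi\,Lx^j+\frac12\sum_{j,j'}\partial_j\partial_{j'}\psi\,\Gamma(x^j,x^{j'})+o(1).\tag{14}$$
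*The constants grow polynomially with $p$.*

*Proof.* Put $\epsilon_i=\max_{j,l}|\nabla_lx_i^j|$. This vector is bounded, and $\|\epsilon\|\to0$ by flatness. The rows and columns of $\nabla x^j$ have bounded sums of squares. For $l=i$ we have $\nabla_iy_i=\nabla_s\psi+O(\epsilon_i)$.

For $l\ne i$ use Taylor's formula. The remainder in (13) has entries $O(\sum_j(\nabla_lx_i^j)^2)$. Its row and column sums are bounded, so its operator norm is bounded, and its $i$-th row has Euclidean length $O(\epsilon_i)$. The remainder in (14) is $O(\sum_{j,l}|\nabla_lx_i^j|^3)=O(\epsilon_i)$. ∎

Apart from the bound on $\|J\|$, the disorder enters Theorems 1 and 2 only through the next lemma. Put $V(d_1)=[d_1]$ and $W(d_1)=J[d_1]$, and for $p\ge2$
$$\begin{aligned}V(d_1,\dots,d_p)&=[d_1]\,W(d_2,\dots,d_p),\\ W(d_1,\dots,d_p)&=JV(d_1,\dots,d_p)-\eta\langle d_1\rangle V(d_2,\dots,d_p).\end{aligned}\tag{15}$$
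Let $V',W'$ be built in the same way from $d_1',\dots,d'_{p'}$.

**Lemma 3.** *Almost surely, for all $p,p'$ and uniformly over all vectors $d,d_j,d_j'\in[-1,1]^N$,*
$$|W|_4\to0,\qquad \big\|\operatorname{diag}(W[d]W'^{\,T})-N^{-1}\operatorname{tr}(V[d]V'^{\,T})\big\|\to0 .$$

For fixed vectors this is a form of freeness over the diagonal [14]. Uniformity over diagonal matrices has been obtained by concentration in [15].

*Proof.* Adding an $o(1)$ matrix to $J$ affects neither claim. So we may put $J_0=0$ and add a Gaussian diagonal such that
$$\mathbb EJ_{ij}J_{kl}=(\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk})/N.\tag{16}$$

First fix the vectors, and let $X$ be a word in $J$, $J^T$ and the diagonal matrices. Expand moments of its entries by Wick's formula. A term with $e$ pairs defines a connected graph of indices with $e$ edges, each traversed twice. It contributes $O(N^{v-e})$, where $v$ is the number of free indices.

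For $\mathbb EX_{il}^4$ with $i\ne l$ the graph is not a tree, since an edge between $i$ and $l$ would be traversed four times. Hence $\mathbb EX_{il}^4=O(N^{-2})$. For $\operatorname{Var}X_{ii}$, some edge is traversed once by each of two closed walks. This also excludes a tree, so the variance is $O(1/N)$.

In $\mathbb EX_{ii}$ only the non-crossing pairings survive, up to $O(1/N)$. They are evaluated by successively replacing paired neighbours $J[d]J$ by $\eta\langle d\rangle$ and $J[d]J^T$ by $\langle d\rangle$, and likewise with $J$ and $J^T$ exchanged. By induction, the subtraction in (15) removes exactly the pairings that join two neighbouring factors of $W$. Any non-crossing pairing with a pair inside $W$ contains such neighbours. So nothing is left of $\operatorname{diag}W$. Of $\operatorname{diag}(W[d]W'^T)$ only the nested pairing is left, with value
$$\delta_{pp'}\langle d_1d_1'\rangle\cdots\langle d_{p-1}d'_{p-1}\rangle\langle d_pdd_p'\rangle.$$
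The same rules give this value for the trace. Both quantities in the lemma therefore tend to zero in probability, at a rate independent of the fixed vectors.

On the convex set $\|J\|\le3$ both are Lipschitz functions of the entries of $\sqrt NJ$, with constant $O(N^{-3/4})$. Extend them from this set and apply Gaussian concentration. The probability that $\|J\|\le3$ and one of them exceeds $\epsilon$ is at most $\exp(-c\epsilon^2N^{3/2})$ for large $N$. Both are also $O(1)$-Lipschitz in the maximum norm of the vectors, for which an $\epsilon$-net has $e^{O(N)}$ points. A union bound and the Borel-Cantelli lemma finish the proof. ∎

**Lemma 4.** *For every $k\ge1$ the vectors $a^k(t)$ are flat, the outputs are tame, and*
$$\nabla m^k(t)=[\nabla_sm^k(t)]+\int_0^t[r^k(t,u)]\nabla a^k(u)\,du+o(1),\tag{17}$$
$$\Gamma(a^k(t),a^k(t'))=\langle\Gamma(m^{k-1}(t),m^{k-1}(t'))\rangle+o(1).\tag{18}$$

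*Proof.* We show inductively that, up to $o(1)$, $\nabla m^{k-1}(t)$ is an integral of matrices $V(d_1,\dots,d_p)$, with $p\le k$, bounded vectors and bounded total mass, and that $\nabla a^k(t)$ is the same integral of the $W(d_1,\dots,d_p)$. Lemma 3 then gives flatness and (18). Its uniformity allows the vectors $d_j$ to depend on $\sigma$ and $J$.

For $k=1$ we have $\nabla\sigma=V(1)$ and $\nabla h=W(1)$. Assume the claim up to $k$. The scalars $C^k,R^k$ are averages of tame vectors, so Lemma 2 applies to each summand of (10). This gives tameness of the outputs and (17). From (4),
$$\nabla a^{k+1}(t)=J\nabla m^k(t)-\eta\int_0^t\langle r^k(t,u)\rangle\nabla m^{k-1}(u)\,du+o(1).$$
Insert (17). Its first term gives the case $p=1$, and its second term gives (15) with $d_1=r^k(t,u)$. ∎

**Lemma 5.** *If $\Omega_k$ converges along a sequence of systems and configurations with $\|J\|$ bounded, then $\langle\Phi^k(t)\rangle$ converges, to a limit that depends only on $\lim\Omega_k$.*

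*Proof.* For $j\le k$, call a vector *$j$-approximable* if for each $\epsilon$ it is eventually within $\epsilon$ of a fixed element of $\mathcal V_j$, which can be chosen knowing only $\lim\Omega_k$. Averages and inner products of such vectors converge.

An integral of uniformly bounded $j$-approximable vectors against a finite measure is again $j$-approximable. Indeed, $M$ independent sample points reproduce the integral with mean square error $O(1/M)$, for every $N$. The square error of each sample converges, by bounded convergence. So some sample has limiting square error $O(1/M)$.

The outputs of level one belong to $\mathcal V_1$. Suppose those of levels below $j$ are $(j-1)$-approximable. Then $C^j,R^j$ converge pointwise, and $a^j(u)=Jx-x'$ with $(j-1)$-approximable $x,x'$. Each summand of (10) is a bounded Lipschitz function of $\sigma$, finitely many $a^j(u)$ and convergent scalars. Hence the outputs of level $j$ are $j$-approximable. ∎

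*Proof of Theorem 1.* Put $\tilde LF=LF-\dot F$. Define the *defects* of level $k$ by
$$e_a^k=\tilde La^k-\eta R^k(\cdot,0)\sigma,\qquad e_C^k=\tilde LC^k+\Gamma(a^k,a^k),\qquad e_R^k=\tilde LR^k,$$
and let $\Delta_k$ be the size of this triple.

Apply (14) to each summand of (10). By Gaussian interpolation, the second-order term acts like a variation $\Gamma(a^k,a^k)$ of the covariance. Now subtract (12). The terms with $\nabla_s$ cancel because $a^k(0)=h$. For every output of level $k$ we obtain
$$\tilde L\mathcal E=d\mathcal E[e_a^k,e_C^k,e_R^k]+o(1).\tag{19}$$

Next apply $\tilde L$ to (4):
$$\begin{aligned}e_R^{k+1}(t,u)&=\langle\tilde Lr^k(t,u)\rangle,\\ e_C^{k+1}(t,u)&=\langle\tilde Lc^k(t,u)-m^k(t)\tilde Lm^k(u)-m^k(u)\tilde Lm^k(t)\rangle+o(1),\\ e_a^{k+1}(t)&=J\tilde Lm^k(t)-\eta\int_0^t\big(e_R^{k+1}(t,u)m^{k-1}(u)+R^{k+1}(t,u)\tilde Lm^{k-1}(u)\big)du+o(1).\end{aligned}$$
In the second line, the term $-\langle\Gamma(m^k,m^k)\rangle$ from the product rule has cancelled against $\Gamma(a^{k+1},a^{k+1})$, by (18). In the third line, the shift of the integral produces the boundary term $\eta R^{k+1}(t,0)\sigma$, which is the term subtracted in the definition of $e_a^{k+1}$. We have also used $\Gamma(R^{k+1},m^{k-1})=o(1)$.

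We estimate these expressions by (19) and (11). The marked time of $r^k$ is always integrated over, so
$$\begin{aligned}\Delta_{k+1}(t)&\le K\int_0^t\big(\Delta_k(u)+\|\tilde Lm^{k-1}(u)\|\big)du+o(1),\\ \|\tilde Lm^k(t)\|&\le K\int_0^t\Delta_k(u)\,du+o(1).\end{aligned}\tag{20}$$
Since $\Delta_1\le K$ and $\|\tilde Lm^0\|\le2$, induction gives, with a larger $K$,
$$\Delta_k(t)+\|\tilde Lm^k(t)\|+\|\tilde L\Phi^k(t)\|\le\frac{K^kt^{k-1}}{(k-1)!}+o(1).\tag{21}$$

By Dynkin's formula,
$$\mathbb E_\sigma\sigma(t)-m^k(t)=\int_0^t\mathbb E_\sigma\big[(\tilde Lm^k(t-u))(\sigma(u))\big]du,$$
which gives the first bound in (5).

For the second, consider the process $\langle\Phi^k(t-u)\rangle(\sigma(u))$, $0\le u\le t$. It starts at the forecast and ends at $D(\sigma(t))[\phi]$. Its drift is bounded by (21). Its martingale part has variance $O(1/N)$, because $\Phi^k$ is tame.

For a closure this process has finitely many additional jumps. They tend to zero uniformly as $N\to\infty$ and then $\delta\to0$. Otherwise, by passing to a subsequence, we would find two sequences with the same limit of $\Omega_k$ and different limiting forecasts, contrary to Lemma 5. ∎

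*Proof of Theorem 2.* Integrate (11) along the segment between the inputs of levels $k$ and $k+1$. The sizes of their differences obey (20), with $m^{k+1}-m^k$ in place of $\tilde Lm^k$ and without the $o(1)$ terms. So the inputs converge, uniformly in $N$ and $\sigma$. By (11) the outputs converge as well, and hence $R^k$ converges uniformly. The same estimate at fixed $a$, with Gronwall's lemma, shows that $P$ determines $(C,R)$.

Insert (17) into (18). The cross terms vanish because the diagonal of $\nabla a^k$ is $o(1)$. Therefore
$$\Gamma(a^k(t),a^k(t'))=\Xi^k(t,t')+o(1),$$
where $\Xi^1=\langle\gamma\rangle$ and $\Xi^{k+1}$ is the right side of (6) evaluated at level $k$. This is a Volterra iteration with bounded, uniformly convergent coefficients, so $\Xi^k\to\Xi$ uniformly.

Now apply (14) to $\psi(\sigma,a^k)$, use $La^k=\dot a^k+\eta R^k(\cdot,0)\sigma+e_a^k$, and average over sites. By Dynkin's formula and (21), the integrated equation (7) holds at level $k$, with mean error at most a constant depending on $\psi$ times $K^k/(k-1)!$, plus $o(1)$. Move the derivative in $\dot a^k$ onto the $w_j$. All terms then converge uniformly as $k\to\infty$, which proves the theorem. ∎

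---

For the remaining proofs $\theta=J_0=0$, and we need to evaluate the forecasts at particular initial states.

Construct a probability space carrying a standard Gaussian $\zeta$, and a linear isometry $\mathcal G$ from its $L^2$ into a space of centred jointly Gaussian variables independent of $\zeta$. To do so, start from the $\sigma$-field $\mathcal B_0$ of $\zeta$. At step $j$, extend $\mathcal G$ to $L^2(\mathcal B_j)$ using fresh Gaussians, and adjoin these to form $\mathcal B_{j+1}$. Gaussian integration by parts gives
$$\mathcal G^*F(\zeta,\mathcal Gy^1,\dots,\mathcal Gy^p)=\sum_{l}\mathbb E\Big[\frac{\partial F}{\partial(\mathcal Gy^l)}\Big]y^l.\tag{22}$$
Put $\mathcal J=\mathcal G+\eta\mathcal G^*$. The following lemma restates the conditioning method of [11].

**Lemma 6.** *Start from a standard Gaussian vector $\zeta$ independent of $J$, and apply finitely many Lipschitz functions and multiplications by $J$. The joint empirical law of the resulting vectors converges in probability, with second moments, to the law of the variables built in the same way with $\mathcal J$.*

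*Proof.* Use the orthogonally invariant ensemble (16), and argue by induction. Orthonormalise the successive vectors $x^1,x^2,\dots$ to which $J$ is applied. A remainder whose norm tends to zero may be dropped, since $\|J\|$ is bounded. Conditionally on the previous steps,
$$Jx^j=\xi+\eta\sum_{l<j}\langle x^jJx^l\rangle x^l+o(1),$$
with a fresh standard Gaussian vector $\xi$. In the limit space, $x^j$ is a function of $\zeta$ and the $\mathcal Gx^l$, $l<j$. So $\mathcal Gx^j$ is a fresh standard Gaussian, and
$$\mathcal G^*x^j=\sum_{l<j}\mathbb E[x^j\mathcal Gx^l]\,x^l=\sum_{l<j}\mathbb E[x^j\mathcal Jx^l]\,x^l.$$
The law of large numbers completes the step. ∎

By approximation in $L^2$, we may also take the sign of a variable that has no atom at zero. The approximations in Lemma 5 then show that averages of outputs converge to those of the iteration (4) run in the limit space. There $\mathcal J$ replaces $J$, expectation replaces $\langle\cdot\rangle$, and (10) is an $L^2$-valued integral.

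*Proof of Theorem 3.* Let $n=2k+1$. Define $z^0=1$, $z^1=J1$ and $z^{l+1}=Jz^l-z^{l-1}$, and take
$$\sigma=\operatorname{sgn}(z^n+\zeta).$$
In the limit space $z^l=\mathcal G^l1$. For $l\ge1$ these are independent standard Gaussians.

*The macrostates agree.* Let $\mathcal H_0$ be the span of $\zeta$ and $z^n$. Let $\mathcal A_j$ be the $\sigma$-field generated by $\mathcal H_j$, and for $j<k$ let $\mathcal H_{j+1}$ be the closed span of $\mathcal H_j$, $z^{n-j-1}$ and $\mathcal GL^2(\mathcal A_j)$.

For $x\in L^2(\mathcal A_j)$, the variable $\mathcal G^*x$ depends only on the projection of $x$ onto $\mathcal H_j$. So $\mathcal J$ maps $L^2(\mathcal A_j)$ into $L^2(\mathcal A_{j+1})$, and variables of depth $j$ built from $\pm\sigma$ are $\mathcal A_j$-measurable. Here $\sigma$ itself has depth zero.

By induction, $z^l$ is independent of $\mathcal A_j$ for $j<l<n-j$. The step uses that $z^{l-1}\perp L^2(\mathcal A_j)$ implies $z^l\perp\mathcal GL^2(\mathcal A_j)$. Hence all variables of depth below $k$ are orthogonal to $z^k$ and $z^{k+1}$.

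Let $\Pi x=x-2\mathbb E[xz^k]z^k$. This reflection preserves each $L^2(\mathcal B_j)$, since $z^k$ is $\mathcal B_k$-measurable and independent of $\mathcal B_{k-1}$. The rules
$$U\zeta=-\zeta,\qquad U\mathcal Gx=\mathcal G\Pi Ux$$
thus define, successively for each $j$, an orthogonal map of the Gaussian space generating $\mathcal B_j$. It extends to a unitary map $U$ that preserves laws and commutes with pointwise functions.

We have $Uz^l=-z^l$ for $l>k$, so $U\sigma=-\sigma$. Also $U\mathcal JU^{-1}=\mathcal G\Pi+\Pi\mathcal G^*$, which agrees with $\mathcal J$ on variables orthogonal to $z^k$ and $z^{k+1}$. By induction $Ux(\sigma)=x(-\sigma)$ for all $x\in\mathcal V_k$. The two limiting macrostates are therefore equal.

*The magnetisations differ.* Let $t\le\frac12$. A spin keeps its value if its clock does not ring. So $\nabla_sm(t)\ge2e^{-t}-1\ge\frac15$, and likewise $r(t,u)\ge\frac15\mathbb Eg'(H(u))$.

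Averaged over the limit space, $H(u)^2$ is bounded by a constant depending only on $\beta$. Hence $\mathbb Er(t,u)\ge\kappa_0(\beta)>0$ at every level $j$. This remains true if $a^j$ is replaced by $a^j-\lambda\mathbb Ea^j$ with $0\le\lambda\le1$.

By (4), (22) and induction,
$$a^j(t)=\mathcal Gm^{j-1}(t)+\sum_{l=1}^{\min(j,n)}\alpha_{j,l}(t)\,z^{n-l},$$
where
$$\alpha_{j,1}(t)=\sqrt{2/\pi}\;\mathbb E\big[e^{-(z^n)^2/2}\,\nabla_sm^{j-1}(t)\big]\ge\tfrac1{10},\qquad \alpha_{j+1,l+1}(t)=\int_0^tR^{j+1}(t,u)\,\alpha_{j,l}(u)\,du .$$
For $j\ge n$ it follows that
$$\mathbb Ea^j(t)=\alpha_{j,n}(t)\ge\frac{(\kappa_0t)^{n-1}}{10\,(n-1)!}.$$
The pair $(\sigma,a^j-\mathbb Ea^j)$ is symmetric under a change of sign, so as an input it gives zero magnetisation. Restoring the mean along a segment, and using $\mathbb Er\ge\kappa_0$, gives $\mathbb Em^j(t)\ge(\kappa_0t)^n/(10\,n!)$.

By Theorem 1 the true magnetisation converges to $M(t)=\lim_j\mathbb Em^j(t)$. From $-\sigma$ it converges to $-M(t)$, by spin-flip symmetry. Take $\kappa=\kappa_0/10$. ∎

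---

*Proof of Theorem 4.* By (14) and (18), uniformly in $\sigma$,
$$LD(\sigma)[\phi]=\langle b\nabla_s\phi\rangle-\langle\sigma b\rangle\langle\phi''\rangle+\langle\phi'Jb\rangle+o(1).\tag{23}$$
Only the last term is not a functional of $D$. We compute first the true flow and then the shell average.

*The true flow.* Take $\sigma=\operatorname{sgn}\zeta$. Then (22) gives $a^k=\mathcal Gm^{k-1}$. So $a^k+G$ is centred Gaussian, independent of $\sigma$, with covariance $\mathbb Ec^{k-1}$ for $k\ge2$. Let $k\to\infty$, using the convergence proved with Theorem 2. By Theorem 1, $D_t$ exists and is the law of $(S,H)=(S(t),H(t))$ in the usual self-consistent process. This is (2) with uniform $s$, $a=0$, covariance $Q(t,u)=\mathbb ES(t)S(u)$ and $R=\mathbb Er$.

For a function $f$ of $(S,H)$, let $r_f(u)$ be the response of $\mathbb Ef$ obtained by inserting a ring at $u$, as for $r$. Put $\chi_f(du)=\mathbb E[\partial_hf]\,\delta_t(du)+r_f(u)\,du$ and
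$$B(f_1,f_2)=\int\chi_{f_1}(du)\,\mathbb E[f_2S(u)]+\eta\int\chi_{f_2}(du)\,\mathbb E[f_1S(u)].$$
Gaussian integration by parts in (10) gives $\mathbb E[fH]=B(f,S)$.

Increasing $t$ in (10) has three first-order effects.

1. A new ring contributes $\mathbb E[b\nabla_s\phi]$.
2. The covariance of $G(t)$ with $G(u)$ changes at rate $\mathbb E[bS(u)]$, while its variance stays one. This contributes $\int_0^tr_{\phi'}(u)\mathbb E[bS(u)]\,du$.
3. The identity $\frac d{dt}\mathbb ES=\mathbb Eb$ holds for every input $a$. Varying $a$ gives $R(t,t)=\mathbb Eg'(H)$ and $\partial_tR(t,u)=r_b(u)$. So the reaction term in (2) changes at rate $\eta\int\chi_b(du)S(u)$.

Adding these,
$$\frac d{dt}D_t[\phi]=\mathbb E[b\nabla_s\phi]-\mathbb E[Sb]\,\mathbb E[\phi'']+B(\phi',b).$$
Write $f=\phi'$ and $f^\perp=f-\mathbb E[fS]S$. Subtracting (8) leaves $B(f,b^\perp)-\eta\,\mathbb E[fS]\,B(b^\perp,S)$. The atoms at $t$ drop out, because $f^\perp$ and $b^\perp$ are orthogonal to $S$. The difference is therefore
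$$\int_0^t\big(r_f(u)-\eta^2\mathbb E[fS]R(t,u)\big)\mathbb E[b^\perp S(u)]\,du+\eta\int_0^tr_{b^\perp}(u)\,\mathbb E[f^\perp S(u)]\,du.\tag{24}$$

Let $t\to0$. Uniformly in $u\le t$ we have $r_f\to\mathbb E[g'\nabla_sf]$, $R\to\mathbb E[g']$ and $r_{b^\perp}\to0$. Also $\mathbb E[fS]\to\mathbb E[\nabla_sf]$. In (24) we may replace $S(u)$ by $S(u)-S$, which vanishes unless the clock rings in $(u,t]$. Since $b^\perp=g(H)+o(1)$, this gives
$$\mathbb E[f^\perp S(u)]=O(t-u),\qquad \mathbb E[b^\perp S(u)]=-(t-u)\big(\mathbb E[g^2]+o(1)\big).$$
This proves (9).

*The expected size of the shell.* Fix a small $t$. We use the ensemble (16) and add to the shell $\mathcal S_\delta$ the condition $\|h\|\le3$. With probability tending to one, the first change moves all macrostates by $o(1)$ and the second has no effect. We write $o_\delta$ for quantities that vanish as $N\to\infty$ and then $\delta\to0$.

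Put $\lambda=\int_0^tR(t,u)Q(t,u)\,du$, so that $\mu:=\mathbb E[SH]=(1+\eta)\lambda$ and $|\lambda|\le\beta t$. By symmetry, $S$ is uniform and independent of $SH$. Let $e^{\ell}$ be the density of $SH-\mu$ with respect to the law of a standard Gaussian $Z$.

In (10) the reaction term is at most $\beta t$, and the weights lie in $[0,1]$ and equal one if there is no ring. As $\mathbb E2^\nu=e^t$, it follows that $\ell$ is continuous and
$$|\ell(x)|\le Kt(1+|x|).\tag{25}$$
Set $I_0=\mathbb E[\ell(Z)e^{\ell(Z)}]$ and $I=I_0+\lambda\mu/2$. Then $I\to0$ as $t\to0$.

For fixed $\sigma$, the field $h$ equals $\mu_N\sigma$ plus the projection of a standard Gaussian vector $\xi$ orthogonally to $\sigma$. Here $\mu_N$ is an independent centred Gaussian of variance $(1+\eta)/N$. The discarded component of $\xi$ is independent of $J$, so we may assume it has norm at most $\delta$, at the cost of a factor two. On the shell we then have $\langle\ell(\sigma\xi)\rangle+\lambda\mu_N\ge I_0+\lambda\mu-o_\delta$. Chernoff's bound gives
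$$\mathbb P(\sigma\in\mathcal S_\delta)\le e^{-N(I-o_\delta)}.\tag{26}$$
Conversely, tilt the $\sigma_i\xi_i$ to density $e^\ell$ and $\mu_N$ to mean $\mu$. This costs relative entropy $NI$, and makes the shell typical whenever $\langle\sigma\rangle\to0$. Hence $\mathbb E|\mathcal S_\delta|\ge2^Ne^{-NI-o(N)}$.

*The second moment.* Let $\sigma,\sigma'$ have overlap $q$ with $|q|\le\frac12$. Put $w=(\sigma\sigma'-q)/\sqrt{1-q^2}$, so that $|w_i|\le2$ and $\|w\|=1$. Up to discarded components, treated as before,
$$\sigma h=\mu_N+xw+\sigma\xi,\qquad \sigma'h'=\mu_N'+x'w+\sigma'\xi'.$$
The pairs $(\xi_i,\xi_i')$ are independent standard Gaussian pairs with correlation $q$. They are independent of the centred Gaussian vector $(\mu_N,\mu_N',x,x')$. By (16),
$$N\operatorname{Var}x=1,\quad \operatorname{Cov}(x,\mu_N)=0,\quad N\operatorname{Cov}(x,\mu'_N)=(1+\eta)q\sqrt{1-q^2},\quad N\operatorname{Cov}(\mu_N,\mu_N')=(1+\eta)q^2,$$
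and symmetrically for $x'$.

Let $\Lambda(\rho,y,y')=\mathbb Ee^{\ell(Z+y)+\ell(Z'+y')}$, where $Z,Z'$ are standard Gaussians with correlation $\rho$. At the origin $\Lambda=1$, and its gradient vanishes because $\mathbb E[Ze^{\ell(Z)}]=0$. Differentiating the Gaussian density and using (25) shows that its second derivatives tend to zero with $t$, uniformly for $|\rho|\le\frac12$ and $|y|,|y'|\le2$. In this region, therefore,
$$\log\Lambda\le\epsilon(\rho^2+y^2+y'^2),\qquad \epsilon=\epsilon(t)\to0.$$
The event $\max(|x|,|x'|)>1$ has probability at most $4e^{-N/2}$. Outside it, Chernoff's bound shows that both configurations lie in the shell with probability at most
$$e^{-N(2I_0+2\lambda\mu-o_\delta)}\;\mathbb E\exp N\big[\lambda(\mu_N+\mu_N')+\epsilon(q^2+x^2+x'^2)\big].$$
The linear term contributes $e^{N\lambda\mu(1+q^2)}$ and shifts the means of $x,x'$ by at most $|\mu q|$. For small $t$ the whole expression is thus at most $e^{-N(2I-q^2/4-o_\delta)}$.

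At most $4^Ne^{-Nq^2/2}$ pairs have overlap $q$. If $2I<\frac18$, the pairs with $|q|>\frac12$ and the exceptional event are negligible. Hence
$$\mathbb E|\mathcal S_\delta|^2\le4^Ne^{-N(2I-o_\delta)}.$$

By the Paley-Zygmund inequality, $|\mathcal S_{\delta'}|\ge\frac12\mathbb E|\mathcal S_{\delta'}|$ with probability at least $e^{-No_{\delta'}}$. By Gaussian isoperimetry, with probability tending to one $J$ lies within Frobenius distance $o_{\delta'}$ of this event. Such a perturbation moves every $h$ by $o_{\delta'}$ in norm. Taking $\delta'$ small enough, we find for all $\delta,\epsilon'>0$ that, with probability tending to one,
$$|\mathcal S_\delta|\ge2^Ne^{-N(I+\epsilon')}.\tag{27}$$

*The shell average.* Conditionally on $h=J\sigma$, the quantity $\langle\phi'Jb\rangle$ is Gaussian, with variance $O(1/N)$ and mean
$$\langle\sigma b\rangle\langle h\phi'\rangle+\eta\big(\langle hb\rangle-\langle\sigma b\rangle\langle\sigma h\rangle\big)\langle\sigma\phi'\rangle .$$
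By (26), the expected number of configurations in the shell at which it deviates from this mean by more than $\alpha$ is at most $2^Ne^{-N(I+c\alpha^2-o_\delta)}$, for a constant $c>0$. By (27) and Markov's inequality, these form a vanishing fraction of the shell once $\delta$ is small. Since $\langle\phi'Jb\rangle$ is bounded, (23) now gives (8). ∎

---

In this letter we have shown that the joint spin-field distribution is not a closed level of description, and that for the symmetric model no refinement of finite depth is closed either. The closure procedure nevertheless converges at a factorial rate, from every initial state. The convergence does not rest on equipartitioning being true, since any distribution within the shells serves equally well. An exact single-time equation is reached when each local field is replaced by its forecast curve.

Our constants grow with $\beta$ and with the time horizon, so zero temperature and the ageing regime are not covered. We have also not studied uniqueness for general weak solutions of (7), or its stationary states.

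**References**

[1] A.C.C. Coolen, S.N. Laughton and D. Sherrington, *Dynamical replica theory for disordered spin systems*, cond-mat/9507101.

[2] S.N. Laughton, A.C.C. Coolen and D. Sherrington, cond-mat/9507108.

[3] A.C.C. Coolen and S. Franz, cond-mat/9406082.

[4] J. MacLaurin, *An emergent autonomous flow for mean-field spin glasses*, arXiv:2003.06741 (version of February 2021).

[5] Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborová, arXiv:2506.09877; see also arXiv:2603.14573.

[6] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995); M. Grunwald, ibid. **106**, 187 (1996).

[7] A. Dembo and E. Subag, arXiv:1908.01126 and arXiv:2503.23342.

[8] G. Ben Arous, R. Gheissari and A. Jagannath, Commun. Math. Phys. **373**, 1011 (2020).

[9] H. Eissfeller and M. Opper, Phys. Rev. Lett. **68**, 2094 (1992); G. Szamel, arXiv:2611.04078.

[10] G. Biroli, cond-mat/9909415; B. Bravi, P. Sollich and M. Opper, arXiv:1509.07066; L. Bachschmid-Romano, C. Battistin, M. Opper and Y. Roudi, arXiv:1607.08379.

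[11] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014); M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57**, 764 (2011).

[12] D. Heath, R. Jarrow and A. Morton, Econometrica **60**, 77 (1992).

[13] A. Crisanti and H. Sompolinsky, Phys. Rev. A **37**, 4865 (1988).

[14] D. Shlyakhtenko, Int. Math. Res. Not. **1996**, 1013.

[15] D. Jekel, J.S. Sandhu and J. Shi, *Potential Hessian ascent: the Sherrington-Kirkpatrick model*, arXiv:2408.02360.
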